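# The Pilot–Antenna Overhead Region of Sparse Channel Estimation for Wideband Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical sparsity shows that a wideband massive MIMO channel with $L$ paths can be estimated from few pilot subcarriers if about $L$ antennas are observed, or from few antennas if about $L$ subcarriers carry pilots. We determine the entire trade-off between these extremes. Let $K_1$ and $K_2$ be the largest numbers of paths sharing an angle and a delay, respectively. Even when the path positions are known, reaching mean squared error (MSE) $\mathcal E$ at noise variance $\sigma^2$ with $N_p$ subcarriers and $M_p$ antennas requires
$$N_p\ge K_1,\qquad M_p\ge K_2,\qquad N_pM_p\ge L\max\{1,\sigma^2/\mathcal E\}.$$
We prove that these conditions also suffice when the positions are unknown, up to an arbitrarily small power and a quasi-polylogarithmic factor in the overhead, and a polylogarithmic factor in the MSE. One selection of subcarriers and antennas serves all such channels, and the estimator runs in polynomial time. The result holds for any fixed number of channel dimensions, where the region has the form of the Slepian–Wolf region. With a guard band, it extends to off-grid paths without separation assumptions.

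**Index Terms:** massive MIMO, OFDM, channel estimation, Kronecker compressive sensing, training overhead, Slepian–Wolf region

## I. Introduction

A base station that estimates a wideband channel observes a Cartesian product of pilot subcarriers and antennas. The two factors have different costs: subcarriers use spectrum, while antennas use receiver chains. The system designer therefore needs to know which pairs $(N_p,M_p)$ deliver a prescribed accuracy.

Consider $L$ paths with distinct delays and distinct angles. Counting unknowns suggests that about $\sqrt L$ subcarriers and $\sqrt L$ antennas might suffice. The hierarchical guarantees instead require one of the two numbers to be of order $L$. This paper shows that counting gives the correct exponents.

### A. Related Work

Wunder, Stefanatos, Flinth, Roth and Caire [1] posed the problem of minimizing $N_p$ and $M_p$. The restricted isometry property (RIP) is too restrictive for this purpose, because a Kronecker product has it only if every factor does [5]. Using the hierarchical RIP (HiRIP) of [2], they obtained two designs. For bounded $K_1,K_2$, and up to logarithmic factors, their frequency-space option has $(N_p,M_p)\approx(1,L)$ and their space-frequency option has $(N_p,M_p)\approx(L,1)$. Later extensions [3], [4] retain the requirement that one factor resolve all active blocks by itself.

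Balanced factors have been studied with weaker guarantees. Dasarathy et al. [6] recover a fixed matrix with sparse rows and columns using random binary factors. They leave open the correct rectangular scaling, higher-order tensors, and noisy sketches. For Fourier samples from random radar arrays, Hügel et al. [7] and Rossi et al. [8] recover a *fixed* scene when the product of the array sizes is nearly linear in $L$. The error bound in [7] amplifies noise by $\sqrt L$, and the uniform guarantee in [8] needs a product of order $L^2$.

Our region is the counterpart of that of Slepian and Wolf [9]. Bauwens and Zimand [10] attain the latter for individual strings using condensers. We borrow this viewpoint and several tools:

- The hash functions adapt the extractors of Trevisan [11] and Raz, Reingold and Vadhan [12].
- Condensers were implemented with Walsh–Hadamard samples by Cheraghchi and Indyk [13]. Hashing by windows is standard in sparse Fourier transforms [14].
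- Combining extractors with incoherence across scales goes back to Indyk [15].
- The signed combination of product filters is a form of Smolyak's formula [16].
- Approximate projections for structured sparsity are used in [17].

The new step is a proof that Euclidean stability survives the Kronecker product throughout the region.

### B. Contributions

- We prove a deterministic tensorization theorem. If each sampling set has a certain one-dimensional property, then their product stably identifies every channel whose support passes the dimension count. The sets need not be independent and may coincide.
- We construct sampling sets with this property and nearly linear size, for every DFT length. Their validity can be certified in polynomial time.
- We give an estimator whose noise amplification is polylogarithmic. In white noise, its MSE is within a polylogarithmic factor of the known-support lower bound.
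- We extend the guarantee to off-grid paths, away from the edges of the band and the array.

### C. Notation

We write $e(u)=\exp(2\pi\sqrt{-1}\,u)$, and $\|\cdot\|$ is the Euclidean norm. The restriction of $\mathbf v$ to a set $S$ is $\mathbf v_S$. The cell of a partition $\mathcal P$ containing $t$ is $\mathcal P(t)$. The *kernel* of a probability measure $\pi$ on $\mathbb Z_n$ is
$$a(\delta)=\sum_\omega\pi(\omega)e(\omega\delta/n).$$
Thus $a(0)=1$ and $|a|\le1$.

Throughout, $d\ge1$ and $\alpha\in(0,1]$ are fixed. The letter $C$ denotes constants depending only on $d$ and $\alpha$.

## II. Channel Model and Delay-Angular Representation

Let $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, and put
$$N=\max\{16,N_1,\dots,N_d\},\qquad \lambda=\lceil\log_2N\rceil.$$
An on-grid channel with path gains $\mathbf x\in\mathbb C^G$ has transfer function
$$H_{\mathbf x}(\omega)=\sum_{t\in G}x(t)e(-\omega\cdot t),\qquad \omega\cdot t=\sum_k\frac{\omega_kt_k}{N_k}.$$
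It is observed on a product set $\Omega=\Omega_1\times\dots\times\Omega_d$, which gives
$$\mathbf y=\mathbf A\mathbf x+\mathbf z,\qquad \mathbf A\mathbf x=|\Omega|^{-1/2}\big(H_{\mathbf x}(\omega)\big)_{\omega\in\Omega}.\tag{1}$$
The noise is arbitrary unless it is called *white*. In that case its entries are independent $\mathcal{CN}(0,\sigma^2/|\Omega|)$, corresponding to variance $\sigma^2$ before normalization. By Parseval's identity, $\|\mathbf x-\hat{\mathbf x}\|^2$ is the squared error per entry of the transfer function.

The setting of [1] has $d=2$. Mode 1 is subcarrier/delay and mode 2 is antenna/angle, so $N_p=|\Omega_1|$ and $M_p=|\Omega_2|$. The phase-shifted signatures of [1] place different users in disjoint delay intervals. Hence (1) includes their multiuser model, with $L$ counting the paths of all active users. Further modes can represent elevation, departure angle or Doppler shift.

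## III. Channel Estimation Problem Statement

**Problem 1.** Determine the sizes $(|\Omega_1|,\dots,|\Omega_d|)$ for which a prescribed MSE is attainable, and find sampling sets and an efficient estimator that attain it.

For $I\subseteq\{1,\dots,d\}$, the *$I$-fiber* through $t$ is
$$F_I(t)=\{t'\in G:\ t'_k=t_k\text{ for all }k\notin I\}.$$
Given integer budgets $\mathbf m=(m_1,\dots,m_d)$, write $m_I=\prod_{k\in I}m_k$.

**Definition 2 (Admissible support).** A set $S\subseteq G$ is *$(\mathbf m,L)$-admissible* if $|S|\le L$ and
$$|S\cap F_I(t)|\le m_I\qquad\text{for all }I\text{ and }t.\tag{2}$$

For $d=2$, condition (2) reads $K_1\le m_1$, $K_2\le m_2$ and $|S|\le m_1m_2$. After taking logarithms, these are inequalities of Slepian–Wolf type.

We may assume $1\le m_k\le N_k$. Indeed, for $k\in I$, an $I$-fiber is a union of $N_k$ fibers of type $I\setminus\{k\}$, so capping $m_k$ at $N_k$ preserves (2).

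**Proposition 3 (Necessary overhead).** Let $|\Omega_k|=m_k$ and $|S|=L$. Suppose that, in white noise with $\sigma>0$, some estimator has MSE at most $\mathcal E<\infty$ for all $\mathbf x$ supported on $S$. Then $S$ is $(\mathbf m,L)$-admissible and
$$\mathcal E\ge \frac{L\sigma^2}{m_1\cdots m_d}.$$
This holds even if the design and the estimator depend on $S$.

*Proof.* Let $\mathbf A_S$ consist of the columns indexed by $S$. Put an i.i.d. Gaussian prior on the gains and let its variance grow. The Bayes risk diverges unless $\mathbf A_S$ is injective. In that case it tends to
$$\frac{\sigma^2}{|\Omega|}\operatorname{tr}(\mathbf A_S^H\mathbf A_S)^{-1}\ge\frac{L\sigma^2}{|\Omega|},$$
because $\operatorname{tr}\mathbf A_S^H\mathbf A_S=L$. The columns belonging to one $I$-fiber share their Kronecker factors outside $I$. They span at most $m_I$ dimensions, so injectivity implies (2). ∎

## IV. Algorithm Design and Analysis Exploiting Fiber Sparsity

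### A. A Null Space Property for Fibers

Define the norms
$$\|\mathbf v\|_I=\Big(\sum_{I\text{-fibers }F}\|\mathbf v_F\|_1^2\Big)^{1/2},\qquad \mathcal R(\mathbf v)=\max_{I\ne\emptyset}\frac{\|\mathbf v\|_I}{\sqrt{m_I}},$$
and $\mathcal R_L(\mathbf v)=\max\{\mathcal R(\mathbf v),\|\mathbf v\|_1/\sqrt L\}$. If the support of $\mathbf v$ satisfies Definition 2 with every bound multiplied by $c$, then Cauchy–Schwarz gives
$$\mathcal R_L(\mathbf v)\le\sqrt c\,\|\mathbf v\|.\tag{3}$$

**Definition 4 (Fiber null space property).** The matrix $\mathbf A$ has this property with constant $\tau$ if
$$\|\mathbf v\|\le\tau\|\mathbf A\mathbf v\|+\tfrac1{32}\mathcal R(\mathbf v)\qquad\text{for all }\mathbf v\in\mathbb C^G.\tag{4}$$

For $d=1$, this is a standard form of the Euclidean robust null space property [18]. Unlike the HiRIP, it imposes no upper bound on $\|\mathbf A\mathbf v\|$.

### B. Algorithm Design

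Like the hierarchical thresholding algorithms of [1], our estimator alternates a correction and a support selection. Since no upper isometry bound is available, the correction is computed by a convex program.

**Algorithm 1.** Set $\mu=1/(32\tau)$ and $\hat{\mathbf x}^{(0)}=\mathbf 0$. For $i=1,2,\dots$:

1. Compute
$$\hat{\mathbf u}\in\arg\min_{\mathbf u}\ \|\mathbf y-\mathbf A(\hat{\mathbf x}^{(i-1)}+\mathbf u)\|^2+\mu^2\mathcal R_L(\mathbf u)^2,$$
and put $\tilde{\mathbf x}=\hat{\mathbf x}^{(i-1)}+\hat{\mathbf u}$.
2. Maximize $\sum_tp(t)|\tilde x(t)|^2$ over $p\in[0,1]^G$, subject to $\sum_tp(t)\le L$ and $\sum_{t\in F}p(t)\le m_I$ for every $I$ and every $I$-fiber $F$.
3. Set $\hat{\mathbf x}^{(i)}=\tilde{\mathbf x}_T$, where $T=\{t:p(t)\ge1/2\}$.

Each iteration solves a second-order cone program and a linear program, both of size polynomial in $|G|$.

**Theorem 5 (Recovery guarantee).** Suppose that (4) holds and that $\mathbf x$ has $(\mathbf m,L)$-admissible support. For every decomposition $\mathbf z=\mathbf z'+\mathbf z''$,
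$$\|\mathbf x-\hat{\mathbf x}^{(i)}\|\le2^{-i}\|\mathbf x\|+15\tau\|\mathbf z'\|+480\tau^2\sqrt L\,\|\mathbf A^H\mathbf z''\|_\infty.\tag{5}$$

*Proof.* Put $\mathbf u=\mathbf x-\hat{\mathbf x}^{(i-1)}$ and $\boldsymbol\Delta=\hat{\mathbf u}-\mathbf u=\tilde{\mathbf x}-\mathbf x$. Write
$$R=\mathcal R_L(\mathbf u),\qquad \hat R=\mathcal R_L(\hat{\mathbf u}),\qquad \zeta=\sqrt L\,\|\mathbf A^H\mathbf z''\|_\infty.$$
Every selected support satisfies the admissibility bounds multiplied by 2. Hence (3) gives $R\le\sqrt3\|\mathbf u\|$.

Comparing the objective in Step 1 at $\hat{\mathbf u}$ and at $\mathbf u$ gives
$$\|\mathbf A\boldsymbol\Delta\|^2+\mu^2\hat R^2\le\mu^2R^2+2\|\mathbf z'\|\|\mathbf A\boldsymbol\Delta\|+2\zeta(R+\hat R).$$
Let $M=\mu R+\zeta/\mu+\|\mathbf z'\|$. Completing squares yields
$$(\|\mathbf A\boldsymbol\Delta\|-\|\mathbf z'\|)^2+(\mu\hat R-\zeta/\mu)^2\le M^2.$$
It follows that $\|\mathbf A\boldsymbol\Delta\|+\mu(R+\hat R)\le3M$. By (4), $\|\boldsymbol\Delta\|\le3\tau M$.

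The indicator of $S=\operatorname{supp}\mathbf x$ is feasible in Step 2, so
$$\|\tilde{\mathbf x}_{T^c}\|^2\le2\sum_t(1-p(t))|\tilde x(t)|^2\le2\|\tilde{\mathbf x}_{S^c}\|^2\le2\|\boldsymbol\Delta\|^2.$$
Therefore
$$\|\mathbf x-\hat{\mathbf x}^{(i)}\|\le\tfrac52\|\boldsymbol\Delta\|\le\tfrac12\|\mathbf u\|+\tfrac{15}2\tau\|\mathbf z'\|+240\tau^2\zeta.$$
Iterating proves (5). ∎

### C. Performance Analysis and Overhead Requirements

It remains to design sampling sets for which (4) holds. We use the following parameters:
$$\begin{gathered}
\epsilon=(200\lambda)^{-d},\quad W=5(4\lambda/\epsilon)^4,\quad q=W^{\lceil3/\alpha\rceil},\quad\Lambda=q^4,\\
\Gamma=2^{10}\epsilon^{-3},\quad\Lambda_1=(2\Lambda)^d\Gamma,\quad\Lambda_2=(2^d\Gamma/\epsilon)^d,\\
\theta^{-1}=4(8\lambda)^d\Lambda_1\sqrt{\Gamma\Lambda_2},\quad\tau^2=16\Lambda_1(512\lambda^4)^d.
\end{gathered}\tag{6}$$
All of them lie between $\lambda^{-C}$ and $\lambda^C$.

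**Definition 6 (Multiscale sampling set).** Let $1\le m\le n\le N$ and $r=\lceil\log_2m\rceil$. A set $\Omega_0\subseteq\mathbb Z_n$ is *$m$-multiscale* if, for each $l=0,\dots,r$, there is a random pair $(\mathcal P_l,\pi_l)$ with the properties below. Here $\mathcal P_l$ is a partition of $\mathbb Z_n$, and $\pi_l$ is a probability measure on $\Omega_0$ with kernel $a_l$.

- **(D1) Isolation.** For every probability measure $\nu$ on $\mathbb Z_n$, and $t\sim\nu$ drawn independently, with probability at least $1-\epsilon$,
$$\nu(\mathcal P_l(t))\le\Lambda\big(\nu(t)+2^{-l}\big).$$
- **(D2) Localization.** For every $t$, with probability at least $1-\epsilon$, all $t'\notin\mathcal P_l(t)$ satisfy $|a_l(t-t')|\le\theta N^{-d}$.
- **(D3) Sidelobes.** Always, $|a_l(\delta)|\le\theta\,2^{(l-r)/2}$ for $\delta\ne0$.
- **(D4) Flatness.** For every $\omega$, $\mathbb E\pi_l(\omega)\le32\lambda^2/|\Omega_0|$.

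The set $\Omega_0$ is fixed. The random pairs are used only in the analysis.

**Theorem 7 (Tensorization).** If each $\Omega_k$ is $m_k$-multiscale, then $\mathbf A$ satisfies (4) with $\tau$ as in (6). Moreover, for every $(\mathbf m,L)$-admissible $S$,
$$\|\mathbf v_S\|_1\ge\tfrac12\|\mathbf v\|_1\quad\Longrightarrow\quad\|\mathbf v\|_1\le\tau\sqrt L\,\|\mathbf A\mathbf v\|.\tag{7}$$

*Proof.* See Appendix B. ∎

To see the difficulty, take $d=2$ and $2^h\le\min\{m_1,m_2\}$ strong entries in distinct rows and columns. A product filter $a_{1,l_1}\otimes a_{2,l_2}$ separates them when $l_1+l_2\approx h$. However, suppressing weak entries in the same column calls for $l_1=0$, while suppressing those in the same row calls for $l_2=0$. The signed combination
$$\sum_{l=0}^ha_{1,l}\otimes a_{2,h-l}-\sum_{l=1}^ha_{1,l}\otimes a_{2,h+1-l}$$
meets all three demands. Every term separates the strong entries, and on the two axes the sum telescopes to $a_{1,0}$ and $a_{2,0}$. The proof constructs such a combination for each entry of an arbitrary tensor.

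**Theorem 8 (System design).** For all $1\le m\le n\le N$, there is an $m$-multiscale set $\Omega_0\subseteq\mathbb Z_n$ with
$$|\Omega_0|\le m^{1+\alpha}e^{C(\log\log N)^3}.$$
A randomized algorithm constructs and certifies such a set in expected time polynomial in $N$.

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 9 (Sufficient overhead).** For any budgets $1\le m_k\le N_k$, the sets of Theorem 8 satisfy
$$m_k\le|\Omega_k|\le m_k^{1+\alpha}e^{C(\log\log N)^3}.\tag{8}$$
The following statements hold for every $L$ and every $\mathbf x$ with $(\mathbf m,L)$-admissible support.

1. For arbitrary noise,
$$\|\mathbf x-\hat{\mathbf x}^{(i)}\|\le2^{-i}\|\mathbf x\|+\lambda^C\|\mathbf z\|.$$
2. For white noise,
$$\mathbb E\|\mathbf x-\hat{\mathbf x}^{(i)}\|^2\le2\cdot4^{-i}\|\mathbf x\|^2+\lambda^C\frac{L\sigma^2}{|\Omega|}.$$
3. If $\|\mathbf z\|\le z_0$, every minimizer $\mathbf x^\sharp$ of $\|\mathbf u\|_1$ subject to $\|\mathbf y-\mathbf A\mathbf u\|\le z_0$ satisfies $\|\mathbf x-\mathbf x^\sharp\|_1\le\lambda^C\sqrt L\,z_0$. In particular, basis pursuit is exact without noise.

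*Proof.* Theorems 7 and 8 give (4), (7) and the upper bound in (8). Any $m_k$ points of one $\{k\}$-fiber satisfy (2). By (3) and (4), their columns are independent, so $|\Omega_k|\ge m_k$.

Statement 1 is (5) with $\mathbf z''=\mathbf 0$. For statement 2, take $\mathbf z'=\mathbf 0$. Each entry of $\mathbf A^H\mathbf z$ is $\mathcal{CN}(0,\sigma^2/|\Omega|)$, so integrating the union bound gives
$$\mathbb E\|\mathbf A^H\mathbf z\|_\infty^2\le(1+d\ln N)\,\sigma^2/|\Omega|.\tag{9}$$

For statement 3, put $\mathbf v=\mathbf x^\sharp-\mathbf x$ and $S=\operatorname{supp}\mathbf x$. Minimality gives $\|\mathbf v_{S^c}\|_1\le\|\mathbf v_S\|_1$, and feasibility gives $\|\mathbf A\mathbf v\|\le2z_0$. Now apply (7). ∎

Theorem 9 has several consequences.

- **Knowing the support does not change the exponents.** Suppose a design of sizes $m_k$, tailored to a known support, attains MSE $\mathcal E$. By Proposition 3, the universal design (8) attains MSE $\lambda^C\mathcal E$ on that support as $i\to\infty$. Its estimator needs only the budgets and the number of paths.
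- **Subcarriers and antennas can be exchanged along the whole boundary.** For bounded $K_1,K_2$ and any $\beta\in[0,1]$, budgets of order $(L^\beta,L^{1-\beta})$ suffice. The two options of [1] are the endpoints. With $d$ modes and paths that differ in every coordinate, each budget can be $\lceil L^{1/d}\rceil$.
- **Linear MIMO radar arrays admit uniform recovery of almost $m_1m_2$ targets.** Take $N_1=N_2=n$ and a diagonal $\mathbf x$. The samples are $\sum_tx(t,t)e(-(\omega_1+\omega_2)t/n)$, as in [8]. Every scene with $L\le m_1m_2$ targets is admissible, so arrays of the sizes (8) recover all such scenes stably. For $m_1=m_2$, the transmit and receive positions may coincide.

**Remark 10.** The interior of the region cannot be obtained from the RIP constants of the factors alone. Let $N_1=N_2=n$ be divisible by 4. Choose $\Omega_1$ uniformly of size $n/4$, and choose $\Omega_2$ uniformly among sets of that size disjoint from $-\Omega_1$. Each set is marginally uniform, so with high probability both factors have the RIP of order $cn/\log^4n$ for an absolute constant $c>0$ [18, Ch. 12]. Yet the identity matrix has transfer function supported on $\omega_1+\omega_2=0$. Its $n$ paths are invisible to all $n^2/16$ samples.

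## V. Extension to Off-Grid Paths

Consider
$$H(\omega)=\sum_p\rho_p\,e(-\omega\cdot\xi_p),\qquad \xi_p\in\mathbb R^d,\quad 0\le\omega_k<N_k.$$
Let $S\subseteq G$ be the set of grid points obtained by rounding the $\xi_p$. Any number of paths may round to the same point.

**Theorem 11.** Suppose $S$ is $(\mathbf m,L)$-admissible. Fix $\gamma\in(0,1/2)$ and an integer $s\ge1$, and put $V=(2\lceil s/\gamma\rceil+1)^d$. Use the design of Theorem 9 with budgets $\min\{Vm_k,N_k\}$. In white noise, Algorithm 1 with path bound $VL$, applied to windowed samples, gives estimates satisfying
$$\limsup_{i\to\infty}\ \mathbb E\,\frac1{|G|}\sum_{\omega\in G_\gamma}|H(\omega)-H_{\hat{\mathbf x}^{(i)}}(\omega)|^2\le\lambda^C\bigg[\frac{VL\sigma^2}{|\Omega|}+\Big(N^d2^{-s}\sum_p|\rho_p|\Big)^2\bigg],$$
where $G_\gamma=\{\omega:\gamma N_k\le\omega_k\le N_k-1-\gamma N_k\text{ for all }k\}$.

*Proof.* Put $n_k=\lceil\gamma N_k/s\rceil$. Let $g_k$ be the convolution of the indicator of $\{0,\dots,N_k-1-s(n_k-1)\}$ with $s$ copies of the uniform distribution on $\{0,\dots,n_k-1\}$. The window $g=\bigotimes_kg_k$ takes values in $[0,1]$, is supported in the sampling box, and equals 1 on $G_\gamma$.

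We have $gH=H_{\mathbf x}$, where
$$x(t)=\sum_p\rho_p\prod_k\psi_k(t_k-\xi_{p,k}),\qquad\psi_k(\delta)=\frac1{N_k}\sum_\omega g_k(\omega)e(\omega\delta/N_k).$$
Clearly $|\psi_k|\le1$. The geometric sum bound
$$\Big|\frac1h\sum_{j=0}^{h-1}e(ju)\Big|\le\frac1{2h\operatorname{dist}(u,\mathbb Z)}\tag{10}$$
also gives $|\psi_k(\delta)|\le2^{-s}$ whenever $\operatorname{dist}(\delta,N_k\mathbb Z)\ge s/\gamma$.

Let $S'=S+\{-\lceil s/\gamma\rceil,\dots,\lceil s/\gamma\rceil\}^d$. This is a union of $V$ translates of $S$, so it is admissible for the enlarged budgets. Moreover,
$$\|\mathbf x_{G\setminus S'}\|_1\le N^d2^{-s}\sum_p|\rho_p|.$$
The same quantity bounds $\|\mathbf x_{G\setminus S'}\|$ and $\|\mathbf A\mathbf x_{G\setminus S'}\|$.

Multiply the samples by $g$. Apply Theorem 5 to $\mathbf x_{S'}$, with $\mathbf z'=\mathbf A\mathbf x_{G\setminus S'}$ and $\mathbf z''$ the windowed noise. Windowing does not increase variances, so (9) still holds. Parseval's identity completes the proof. ∎

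For fixed $\gamma$, taking $s$ to be a sufficiently large multiple of $\log N$ makes the leakage factor $N^d2^{-s}$ smaller than any prescribed inverse power of $N$. The additional overhead is polylogarithmic.

## VI. Conclusion

Dimension counting on fibers, together with the known-support MSE bound, determines the exponents of the training overhead for sparse channels sampled on product sets. The entire region is attained by universal sampling sets and a polynomial-time estimator.

The result is asymptotic. The powers of $\log N$ in (6) are large, so the construction gives no savings at present system sizes, and the designs of [1] have smaller lower-order factors at the endpoints. We have not shown that the loss in (8) can be made polylogarithmic, or that independent uniformly random sets attain the region.

## Appendix A: Inequalities for Random Cells

**Lemma 12.** Let $\nu$ be a probability measure and $w$ a nonnegative measure on a finite set. Let $\mathcal P,\mathcal P'$ be partitions refining a partition $\mathcal U$. Draw $t\sim\nu$, and let $P,P',U$ be its cells. For any $\eta\in(0,1)$, each of the following holds with probability at least $1-\eta$:

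- (a) $w(P)/\nu(P)\le\eta^{-1}w(U)/\nu(U)$;
- (b) $\nu(P)\nu(P')\le\eta^{-1}\nu(P\cap P')\nu(U)$;
- (c) $\nu(P)\ge\eta/|\mathcal P|$.

*Proof.* Conditional on $U$, the mean of $w(P)/\nu(P)$ is at most $w(U)/\nu(U)$. Likewise,
$$\mathbb E\Big[\frac{\nu(P)\nu(P')}{\nu(P\cap P')\nu(U)}\,\Big|\,U\Big]\le\sum_{P,P'\subseteq U}\frac{\nu(P)\nu(P')}{\nu(U)^2}=1.$$
Finally, $\mathbb E[1/\nu(P)]\le|\mathcal P|$. Apply Markov's inequality in each case. ∎

## Appendix B: Proof of Theorem 7

To prove (4), it suffices by homogeneity to show that $\|\mathbf v\|=1$ and $\mathcal R(\mathbf v)\le32$ imply $\tau\|\mathbf A\mathbf v\|\ge1$. Fix such a vector, and define measures $w(t)=|v(t)|$ and $\nu(t)=|v(t)|^2$.

Put $r_k=\lceil\log_2m_k\rceil$ and $\mathcal L=\prod_k\{0,\dots,r_k\}$, so that $|\mathcal L|\le(2\lambda)^d$. For $l\in\mathcal L$, write $l(I)=\sum_{k\in I}l_k$.

Draw $t\sim\nu$ and all pairs $(\mathcal P_{k,j},\pi_{k,j})$ independently. Let $a_l=\bigotimes_ka_{k,l_k}$ and $\pi_l=\bigotimes_k\pi_{k,l_k}$. Suppressing the dependence on $t$, put
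$$B_l=\prod_k\mathcal P_{k,l_k}(t_k),\qquad B_{l,I}=B_l\cap F_I,\qquad f_I=\frac{\nu(F_I)}{\nu(t)}\ge1.$$

**Step 1: A typical event.** Let $E$ be the event that the following hold for all applicable $l,I,J$:

- (E1) $\nu(t)\ge\epsilon N^{-d}$.
- (E2) $w(F_J)^2\le2^{10}\epsilon^{-1}m_J\nu(F_J)$.
- (E3) $w(B_{l,I})/\nu(B_{l,I})\le\epsilon^{-1}w(F_J)/\nu(F_J)$ whenever $I\subseteq J$.
- (E4) $f_If_J\le\epsilon^{-1}f_{I\cup J}f_{I\cap J}$.
- (E5) $\nu(B_l)\le\Lambda^d\sum_I2^{-l(I)}\nu(F_I)$.
- (E6) The conclusion of (D2) holds at $t_k$ for every mode $k$ and every level.

Lemma 12 gives (E1), (E3) and (E4), with failure probability at most $\epsilon$ per inequality. The same bound holds for (E2), since
$$\mathbb E\big[w(F_J)^2/\nu(F_J)\big]=\|\mathbf v\|_J^2\le2^{10}m_J.$$

For (E5), fix $l$. For $0\le k\le d$ and $I\subseteq\{1,\dots,k\}$, define a product set $U_{k,I}$ as follows. Its $i$-th factor is $\mathbb Z_{N_i}$ for $i\in I$, is $\{t_i\}$ for the other $i\le k$, and is $\mathcal P_{i,l_i}(t_i)$ for $i>k$. Thus $U_{0,\emptyset}=B_l$ and $U_{d,I}=F_I$.

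Let $I\subseteq\{1,\dots,k-1\}$. Condition on the partitions of the modes other than $k$, and on the cell $U_{k,I\cup\{k\}}$. Then $t$ is distributed as the normalized restriction of $\nu$ to this cell, independently of $\mathcal P_{k,l_k}$. Applying (D1) to the law of $t_k$ shows that, except with probability $\epsilon$,
$$\nu(U_{k-1,I})\le\Lambda\big(\nu(U_{k,I})+2^{-l_k}\nu(U_{k,I\cup\{k\}})\big).$$
These $2^d-1$ inequalities imply (E5) for the given $l$.

Each of the six items thus requires at most $(8\lambda)^d$ events of failure probability at most $\epsilon$. Hence
$$\Pr(E)\ge1-6(8\lambda)^d\epsilon\ge\tfrac34.$$
Assume $E$ in Steps 2–5.

**Step 2: The local rate region.** By (E2) and (E3), for $I\subseteq J$,
$$\frac{w(B_{l,I})}{w(t)}\le\frac{\nu(B_{l,I})}{\nu(t)}\sqrt{\frac{\Gamma m_J}{f_J}}.\tag{11}$$
Taking $I=\emptyset$ gives $f_J\le\Gamma m_J$. Consequently, the set
$$Q=\{l\in\mathcal L:\ f_J\le\Gamma2^{l(J)}\text{ for all }J\}$$
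contains $r=(r_1,\dots,r_d)$. It is upward closed in $\mathcal L$. By (E5),
$$\nu(B_l)\le\Lambda_1\nu(t)\qquad(l\in Q).\tag{12}$$

**Step 3: The combined filter.** Set $a_{k,r_k+1}=0$, and define
$$\kappa=\sum_{l\in Q}\ \bigotimes_k(a_{k,l_k}-a_{k,l_k+1}),\qquad c_{I,l}=\sum_{T\subseteq I}(-1)^{|T|}\,\mathbb 1\{l-\mathbf 1_T\in Q\}.$$
Here $\mathbf 1_T$ is the indicator vector of $T$, and $|c_{I,l}|\le2^d$. Since $Q$ is upward closed, $c_{I,l}=0$ for $l\in\mathcal L\setminus Q$. Expanding the product gives
$$\kappa=\sum_{l\in Q}c_{\{1,\dots,d\},l}\,a_l.\tag{13}$$

At zero, $a_{k,l_k}-a_{k,l_k+1}$ equals 1 if $l_k=r_k$, and 0 otherwise. Hence $\kappa(0)=1$. If the nonzero coordinates of $\delta$ are exactly those in $I$, expanding only the factors in $I$ gives
$$\kappa(\delta)=\sum_{l\in Q:\ l_k=r_k\ (k\notin I)}c_{I,l}\,a_l(\delta).\tag{14}$$

**Step 4: Surviving terms have a nearly tight constraint.** Fix $I\ne\emptyset$ and $l\in Q$ with $c_{I,l}\ne0$. Put $s_J=2^{l(J)}/f_J$. We claim that
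$$s_J\le\Lambda_2\qquad\text{for some }J\supseteq I.\tag{15}$$

Let $k\in I$, and pair the terms $T$ and $T\cup\{k\}$ in the definition of $c_{I,l}$. Some pair does not cancel. Thus there is $T\subseteq I\setminus\{k\}$ with
$$l-\mathbf 1_T\in Q,\qquad l-\mathbf 1_{T\cup\{k\}}\notin Q.$$
If $l_k=0$, take $J_k=\{k\}$, for which $s_{J_k}\le1$. Otherwise, the second vector violates a constraint $J_k$ that the first satisfies. Then $k\in J_k$ and $f_{J_k}>\Gamma2^{l(J_k)-d}$. In both cases, $k\in J_k$ and $s_{J_k}\le2^d$.

Since $l\in Q$, every $s_J$ is at least $1/\Gamma$. By (E4),
$$s_{J\cup J'}\le\frac{s_Js_{J'}}{\epsilon\,s_{J\cap J'}}\le\frac\Gamma\epsilon\,s_Js_{J'}.$$
The union $J=\bigcup_{k\in I}J_k$ therefore satisfies (15).

**Step 5: Interference.** Consider a nonzero term of (14) with $I\ne\emptyset$, and take $J$ from (15). Since $l$ equals $r$ outside $I$, we have $l(I)-r(I)=l(J)-r(J)$.

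Sum $|a_l(t-t')v(t')|$ over those $t'$ that differ from $t$ exactly on $I$. By (D3), (11) and (12), the points in $B_{l,I}$ contribute at most
$$\theta\,2^{(l(J)-r(J))/2}\Lambda_1\sqrt{\frac{\Gamma m_J}{f_J}}\,w(t)\le\theta\Lambda_1\sqrt{\Gamma\Lambda_2}\,w(t).$$
By (E6), (E1) and $\|\mathbf v\|_1\le N^{d/2}$, the other points contribute at most $\theta\epsilon^{-1/2}w(t)$, which is smaller.

Multiply by $|c_{I,l}|$ and sum over $I$ and $l$. With $*$ denoting convolution on $G$, we obtain
$$|(\kappa*v)(t)-v(t)|\le2(8\lambda)^d\theta\Lambda_1\sqrt{\Gamma\Lambda_2}\,w(t)=\tfrac12|v(t)|.$$
By (13) and Cauchy–Schwarz,
$$\nu(t)\le4^{d+1}|\mathcal L|\sum_{l\in Q}|(a_l*v)(t)|^2.\tag{16}$$

**Step 6: Comparison with the samples.** Fix the random pairs. Let $X_l$ be the set of $t\in\operatorname{supp}\nu$ for which $E$ holds and $l\in Q$. By (12), each cell of the product partition at level $l$ contains at most $\Lambda_1$ points of $X_l$.

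In $L^2(\pi_l)$, the characters $\omega\mapsto e(\omega\cdot t)$, $t\in X_l$, have Gram matrix $(a_l(t-t'))$. By (E6), its absolute row sums are at most $\Lambda_1+1$. Its operator norm is therefore at most $2\Lambda_1$. Also,
$$(a_l*v)(t)=\sum_\omega\pi_l(\omega)H_{\mathbf v}(\omega)e(\omega\cdot t).$$
Taking expectations and using (D4) with independence across modes gives
$$\mathbb E\sum_{t\in X_l}|(a_l*v)(t)|^2\le2\Lambda_1\,\mathbb E\sum_\omega\pi_l(\omega)|H_{\mathbf v}(\omega)|^2\le2\Lambda_1(32\lambda^2)^d\|\mathbf A\mathbf v\|^2.\tag{17}$$
Now sum (16) over the points where $E$ holds, and take expectations:
$$\tfrac34\le\Pr(E)\le8\Lambda_1(512\lambda^4)^d\|\mathbf A\mathbf v\|^2=\tfrac12\tau^2\|\mathbf A\mathbf v\|^2.$$
This proves (4).

**Step 7: Proof of (7).** Normalize $\|\mathbf v\|_1=1$, and now let $\nu=|v|$, so that $\nu(S)\ge1/2$. The bounds for (E1), (E5) and (E6) hold for any probability measure. Lemma 12(a), applied to counting measure on $S$, also gives
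$$\mathbb 1\{t\in S\}\,f_J\le\epsilon^{-1}m_J$$
except with probability $\epsilon$ for each $J$.

With probability at least $1/4$, all these events hold and $t\in S$. For fixed random pairs, let $X\subseteq S$ be the set of such points. At each of them, (12) holds with $l=r$. Thus
$$|(a_r*v)(t)-v(t)|\le\theta\Lambda_1|v(t)|+\theta N^{-d}\le\tfrac12|v(t)|.$$
The proof of (17) used only (12), (E6) and (D4), so it applies to $X$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb E\sum_{t\in X}|v(t)|\le2\sqrt L\,\big(2\Lambda_1(32\lambda^2)^d\big)^{1/2}\|\mathbf A\mathbf v\|\le\tfrac14\tau\sqrt L\,\|\mathbf A\mathbf v\|.\qquad∎$$

## Appendix C: Proof of Theorem 8

Steps 1–3 construct the partitions, adapting the extractor arguments of [11], [12]. Steps 4 and 5 realize them with Fourier samples.

**Step 1: A pool of multipliers.** Let $Z$ be the set of elements of $\mathbb Z_n$ of additive order at most $q$. Then $|Z|\le q^2$. Put $b=\lceil\log_2(q^2\lambda)\rceil$, and draw independent uniform multipliers $g(u)\in\mathbb Z_n$ for $u\in\{0,1\}^b$.

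If $\delta$ has order $o>q$, then $g(u)\delta/n$ is uniform on the multiples of $1/o$ modulo 1. It lies within $1/q$ of an integer with probability at most $3/q$. By Hoeffding's inequality, except with probability $Ne^{-2\lambda}$, the pool satisfies
$$\Pr_u\big[\operatorname{dist}(g(u)\delta/n,\mathbb Z)<1/q\big]\le4/q\qquad\text{for all }\delta\notin Z.\tag{18}$$
Fix such a pool. For a shift $\phi\in[0,1)$, define the *digits*
$$c_u(t)=\big\lfloor q\{g(u)t/n+\phi\}\big\rfloor,$$
where braces denote the fractional part. For every $\phi$, two points whose difference is outside $Z$ agree on at most a fraction $4/q$ of the digits. Keep $\phi$ fixed in Steps 2 and 3.

**Step 2: One round of hashing.** For any $R$, there are sets $S_1,\dots,S_R\subseteq\{1,\dots,b\}^2$, each of size $b$, such that
$$\sum_{j<i}2^{|S_i\cap S_j|}\le3(i-1).$$
Indeed, if $S_i$ is the graph of a uniformly random map on $\{1,\dots,b\}$, each summand has mean $(1+1/b)^b<3$. The sets can therefore be chosen successively among such graphs.

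Draw a uniform seed $y\in\{0,1\}^{b\times b}$, and let $u_i=y|_{S_i}$. Independently draw $t\sim\nu$, for an arbitrary probability measure $\nu$. Let $B_i$ be the set of points agreeing with $t$ on the digits $c_{u_1},\dots,c_{u_i}$, with $B_0=\mathbb Z_n$.

Put $\eta=\epsilon/(4\lambda)$, so that $W=5\eta^{-4}$. We claim that, except with probability $4R\eta$,
$$\nu(t)\le q^{-3R}\quad\Longrightarrow\quad\nu(B_R)\le(W/q)^R.\tag{19}$$

Fix $i$ and condition on the seed outside $S_i$. As $u_i$ varies, each earlier $u_j$ takes $2^{|S_i\cap S_j|}$ values. Hence a list of at most $3(R-1)$ digits, chosen independently of $u_i$, contains the first $i-1$ digits. Let $U$ be the set of points agreeing with $t$ on this list. Then $U\subseteq B_{i-1}$.

Each of the following inequalities fails with probability at most $\eta$:
$$\begin{aligned}
\nu(U)&\ge\eta q^{-3(R-1)},\\
\nu(t+Z)&\le\eta^{-1}q^2\nu(t),\\
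\nu(U\cap B_i)&\le\eta^{-1}\big(4\nu(U)/q+\nu(t+Z)\big),\\
\frac{\nu(B_i)}{\nu(B_{i-1})}&\le\eta^{-1}\frac{\nu(U\cap B_i)}{\nu(U)}.
\end{aligned}$$
The first is Lemma 12(c). The second is Lemma 12(a) with weights $w(t)=\nu(t+Z)$, whose total is $|Z|$. The third is Markov's inequality over $u_i$, using (18). The fourth is Lemma 12(b), conditional on the whole seed.

If $\nu(t)\le q^{-3R}$, the first two inequalities give $\nu(t+Z)\le\eta^{-2}\nu(U)/q$. The last two then give $\nu(B_i)/\nu(B_{i-1})\le W/q$. Multiplying over $i$ proves (19).

**Step 3: Isolation.** Fix a level $l\le r\le\lambda$, and set $T_0=2^l$. While $T_j\ge q^4$, perform a round with a fresh seed and $R_j$ digits, where
$$R_j=\big\lfloor\tfrac14\log_qT_j\big\rfloor,\qquad T_{j+1}=T_j(W/q)^{R_j}.$$
Let $\mathcal P_l$ be the partition determined by all digits used. If there are no rounds, it has one cell.

We have $T_{j+1}\ge q^{3R_j}\ge1$. The total number $R_*$ of digits therefore satisfies
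$$(q/W)^{R_*}\le2^l,\qquad R_*\le\lambda.\tag{20}$$
Since $q\ge W^2$, we also have $\log T_{j+1}\le\frac{15}{16}\log T_j$. There are thus $O(\log\lambda)$ rounds, each using $b^2$ seed bits. After padding with unused bits, all levels have the same number $D$ of seeds, with
$$D\le e^{C(\log\lambda)^3}.\tag{21}$$

Let $P_j$ be the cell of $t$ after $j$ rounds. In round $j$, apply (19) to $\nu$ conditioned on $P_j$. The total failure probability is at most $4R_*\eta\le\epsilon$. Outside this event, we show by induction that
$$\nu(P_j)\le T_j\max\{\nu(t),2^{-l}\}.$$
This holds for $j=0$. If $\nu(t)\le q^{-3R_j}\nu(P_j)$, then (19) gives the next case. Otherwise,
$$\nu(P_{j+1})\le\nu(P_j)<q^{3R_j}\nu(t)\le T_{j+1}\nu(t).$$
At termination $T_j<q^4=\Lambda$, which proves (D1).

**Step 4: Localized filters.** Now draw $\phi$ uniformly, independently of the seed. Fix a level and a seed, with multipliers $g_1,\dots,g_{R_*}$, and put $p=2q\lambda/\epsilon$.

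For fixed $t$, with probability at least $1-\epsilon$, every $g_it/n+\phi$ has distance at least $1/p$ from the multiples of $1/q$. On this event, every $t'\notin\mathcal P_l(t)$ satisfies
$$\operatorname{dist}\big(g_i(t-t')/n,\mathbb Z\big)\ge1/p\qquad\text{for some }i.\tag{22}$$

Let $\mu_0$ be the law of $\sum_{i\le R_*}\sum_{j\le d\lambda}U_{ij}g_i$, where the $U_{ij}$ are independent and uniform on $\{0,\dots,p-1\}$. By (10), its kernel has modulus at most $2^{-d\lambda}\le N^{-d}$ at every difference satisfying (22).

We next flatten $\mu_0$. Let $\mathcal G_h$ be the $h$-fold sumset of its support, with $\mathcal G_0=\{0\}$. Since $n\le2^\lambda$, some $h<\lambda$ satisfies $|\mathcal G_{h+1}|\le2|\mathcal G_h|$. Put $\mathcal C=\mathcal G_{h+1}$, and let $\mu_1$ be the convolution of $\mu_0$ with the uniform measure on $\mathcal G_h$. Then
$$\operatorname{supp}\mu_1\subseteq\mathcal C,\qquad \max_\omega\mu_1(\omega)\le2/|\mathcal C|.\tag{23}$$
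Convolution with a probability measure does not increase the modulus of a kernel. By (20) and $q^\alpha\ge W^3$,
$$|\mathcal C|\le(d\lambda^2p)^{R_*}\le(Wq)^{R_*}\le(q/W)^{(1+\alpha)R_*}\le2^{(1+\alpha)l}.\tag{24}$$
Neither $\mu_1$ nor $\mathcal C$ depends on $\phi$.

**Step 5: The sampling set.** Put $Y=\lceil C_1\lambda\theta^{-2}2^{(1+\alpha)r}\rceil$, where $C_1=C_1(d,\alpha)$ is sufficiently large. For each level and seed, draw $M=\lceil Y/|\mathcal C|\rceil$ independent uniform translations $\beta_1,\dots,\beta_M\in\mathbb Z_n$. For that seed, define
$$\pi_l(\omega)=\frac1M\sum_{j=1}^M\mu_1(\omega-\beta_j).$$
Let $\Omega_0$ be the union of the sets $\mathcal C+\beta_j$ over all levels and seeds. Since $Y\le M|\mathcal C|\le2Y$, (21) gives
$$|\Omega_0|\le2YD(\lambda+1)\le m^{1+\alpha}e^{C(\log\log N)^3}.\tag{25}$$

We require two properties of the translations. The first is that, for every level and seed,
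$$\Big|\frac1M\sum_je(\beta_j\delta/n)\Big|\le\theta\,2^{(l-r)/2}\qquad(\delta\ne0).\tag{26}$$
By (24), $M\ge C_1\lambda\theta^{-2}2^{r-l}$. Hoeffding's inequality for the real and imaginary parts bounds each failure probability by $4e^{-C_1\lambda/4}$. There are at most $ND(\lambda+1)$ inequalities, so (26) fails with probability at most $N^{-2}$ when $C_1$ is large enough.

For the second property, let $\chi_l(\omega)$ count the translates at level $l$, over all seeds, that contain $\omega$. This is a sum of independent indicators with mean at most $2DY/n$. Such a sum satisfies $\Pr(\chi\ge u)\le2^{-u}$ for $u\ge6\mathbb E\chi$ [19, Thm. 4.4]. Except with probability $N^{-3}$, therefore,
$$\chi_l(\omega)\le12DY/n+5\lambda\qquad\text{for all }l,\omega.\tag{27}$$

Fix translations satisfying (26) and (27). The only remaining randomness is the seed and $\phi$, which define the pair $(\mathcal P_l,\pi_l)$. The kernel of $\pi_l$ is the kernel of $\mu_1$ multiplied by the average in (26). This proves (D3) and, together with Step 4, (D2). Finally, (23), (25) and (27) give
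$$\mathbb E\pi_l(\omega)\le\frac{2\chi_l(\omega)}{DY}\le\frac{24}n+\frac{10\lambda}{DY}\le\frac{24+20\lambda(\lambda+1)}{|\Omega_0|}\le\frac{32\lambda^2}{|\Omega_0|},$$
which is (D4).

The construction succeeds with probability at least $1-1/N$. Its validity follows from (18), (26) and (27), all of which can be checked by enumeration. The quantities $2^b$, $b^b$, $D$ and $Y$ are at most $N^C$. Construction and verification therefore take polynomial time, and repeating until verification succeeds proves the theorem. ∎
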